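# Global convergence of alternating projections for wavelet construction and one-dimensional phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the method of alternating projections constructs compactly supported orthogonal wavelet filters from almost every starting point. The result concerns a constraint-reduced form of the wavelet feasibility problem on the line. It holds for complex and for symmetric filters, whatever their length and number of vanishing moments, provided that a solution exists. The rate is linear unless both end coefficients of the limit vanish. For real-valued filters the conclusion is false: at each of the lengths 6, 10, 14, …, with the maximal number of vanishing moments, the method fails on an open set. The positive results follow from a convergence theorem for polynomials with prescribed magnitudes. This theorem also shows that the Gerchberg–Saxton error reduction algorithm reaches a global optimum from almost every starting point in oversampled one-dimensional Fourier phase retrieval of complex signals, even for inconsistent data.

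**Mathematics Subject Classification (MSC 2020):** 90C26 · 65K10 · 65T60 · 94A12

## 1. Introduction

Given a subspace $L$ and a closed subset $K$ of a Euclidean space, the associated *feasibility problem* is to
$$\text{find } u^*\in L\cap K. \tag{1}$$
The *method of alternating projections* (MAP) approaches (1) by iterating $P_LP_K$. When $K$ is nonconvex, the general theory guarantees a solution only if the iteration starts near one and the sets intersect in a regular way [15, 18].

Franklin, Hogan and Tam [9] cast the construction of orthogonal wavelets as a nonconvex feasibility problem. Dao, Dizon, Hogan and Tam [5] made this approach more efficient by merging constraint sets, and proved local convergence under regularity hypotheses; see also [7]. Their experiments with filters of length 6 show a contrast that a local theory cannot explain. From 1,000 random starting points, MAP found a complex symmetric wavelet every time, but it found a real-valued wavelet only between 112 and 264 times [5, Tables 2 and 4].

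A similar gap exists in Fourier phase retrieval, where MAP is known as the *Gerchberg–Saxton* or *error reduction* algorithm [8, 10]. Convergence to critical points is studied in [19]. Recovery from a suitable initialization is known for random measurements [21], and the landscape of an overparametrized amplitude loss is analysed in [17]. In one dimension, the least-squares problem for intensities has a convex reformulation [11]. Legat, Yuan and Parrilo [14] proved that writing a univariate polynomial as a sum of two squares by least squares has no spurious second-order critical points, and the limits of this phenomenon are explored in [3]. None of these results shows that MAP finds a solution from a generic starting point.

The goal of this paper is to prove that it does. Theorem 3.2 gives convergence to a global minimizer of the distance to $K$, from almost every starting point, when $L$ is a space of complex univariate polynomials and $K$ prescribes their magnitudes on groups of nodes. The algebraic step of the proof is a variant of the theorem in [14]. The dynamical step is not covered by the usual saddle avoidance theorem [13], because the MAP operator is discontinuous and its derivative is singular wherever it exists.

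We then carry the constraint reduction of [5] further, until a single subspace and a single product of spheres remain. For this formulation, MAP solves the complex and symmetric wavelet problems from almost every starting point (Theorem 4.3). For the real-valued problem it fails on an open set, for infinitely many filter lengths (Theorem 4.7). To our knowledge, Theorem 4.3 is the first global convergence result for a projection algorithm in wavelet construction.

The paper is arranged as follows. Section 2 collects auxiliary results on descent sequences and null sets. Section 3 contains the convergence theorem and its consequence for phase retrieval. Section 4 treats the wavelet problems.

## 2. Preliminaries

Throughout, $\mathcal H$ is a finite-dimensional real Hilbert space. Complex spaces carry the real part of their Hermitian product. We write $d_C$ and $P_C$ for the distance function and the projector of a set $C$. The terms *null* and *almost every* refer to Lebesgue measure on the subspace $L$. A *cone* is a set invariant under multiplication by positive scalars. Polynomials of degree at most $d$ form the spaces $\mathbb R[x]_d$ and $\mathbb C[x]_d$.

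### 2.1. Alternating Projections and Products of Spheres

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_r$ be an orthogonal decomposition and set $E_j:=P_{\mathcal H_j}$. Given a subspace $L$ and radii $b_j\ge0$, define
$$K:=\{y\in\mathcal H:\|E_jy\|=b_j\text{ for all }j\},\qquad J:=\{j:b_j>0\},$$
$$\Omega:=\{u\in L:E_ju\neq0\text{ for all }j\in J\}.$$
On $\Omega$, the projector onto $K$ is single-valued, with $P_K(u)=\sum_{j\in J}b_jE_ju/\|E_ju\|$. The *MAP operator* $S\colon\Omega\to L$ and the *gap function* $f\colon L\to\mathbb R$ are
$$S:=P_LP_K,\qquad f(u):=\tfrac12d_K^2(u)=\tfrac12\sum_{j=1}^r(\|E_ju\|-b_j)^2.$$
The function $f$ is semialgebraic, and it is smooth on $\Omega$. For $u\in\Omega$,
$$\nabla f(u)=u-Su\quad\text{and}\quad f(Su)\le f(u)-\tfrac12\|Su-u\|^2. \tag{2}$$
The inequality follows from $\|u-y\|^2=\|u-Su\|^2+\|Su-y\|^2$, where $y=P_K(u)$. An *orbit* is a sequence $(u_n)$ in $\Omega$ with $u_{n+1}=Su_n$.

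**Proposition 2.1** (Łojasiewicz inequality). *Let $O$ be a bounded open semialgebraic set, and let $g\colon O\to(0,\infty)$ be differentiable and semialgebraic. Then there are $c,\eta>0$ and $\theta\in[0,1)$ such that $\|\nabla g\|\ge cg^\theta$ wherever $g<\eta$.*

*Proof.* See [12]. ∎

The next proposition is standard in the analysis of descent methods [1, 2].

**Proposition 2.2.** *The following statements hold.*

(a) *Every orbit converges in $L$.*

(b) *Let $u^*\in\Omega$ be a local minimizer of $f$ and let $\delta>0$. Then every point sufficiently close to $u^*$ generates an orbit that stays within distance $\delta$ of $u^*$.*

(c) *Suppose that an orbit converges to $u^*\in L\cap K$, and that $\|\nabla f\|^2\ge cf$ near $u^*$ for some $c>0$. Then the convergence is $R$-linear.*

*Proof.* (a): The orbit is bounded, and $f(u_n)$ decreases to some $f^*$. Put $e_n:=f(u_n)-f^*$. If some $e_n$ is zero, then the orbit is eventually constant by (2). Otherwise, apply Proposition 2.1 to $f-f^*$ on the part of $\{u\in\Omega:f(u)>f^*\}$ inside a large ball. For large $n$, concavity and (2) give
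$$e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge\frac{1-\theta}{2}e_n^{-\theta}\|u_{n+1}-u_n\|^2\ge\frac{c(1-\theta)}2\|u_{n+1}-u_n\|. \tag{3}$$
Hence the orbit has finite length.

(b): Take $f^*:=f(u^*)$, and let $c,\eta,\theta$ be obtained as in (a). Since $Su^*=u^*$, there is a ball $B\subseteq\Omega$ about $u^*$, of radius less than $\delta$, such that $f^*\le f<f^*+\eta$ on $B\cup S(B)$. Whenever $u_n\in B$, either $u_{n+1}=u_n$ or (3) holds. The distance travelled up to the first exit from $B$ is therefore $O(e_0^{1-\theta})$. No exit is possible if $u_0$ is close enough to $u^*$.

(c): By (2), we eventually have $f(u_{n+1})\le(1-c/2)f(u_n)$. Also $\|u_{n+1}-u_n\|^2\le2f(u_n)$. ∎

### 2.2. A Criterion for Null Sets

We use the invariant cone argument of stable manifold theory (see, e.g., [20]) in a form that does not require a continuous map.

**Lemma 2.3.** *Let $L=L^+\oplus L^-$ be an orthogonal decomposition with $L^+\ne\{0\}$, and put $|v|:=\max\{\|v^+\|,\|v^-\|\}$. Let $\theta\ge0$ and $C\ge1$ satisfy $\theta C<1$. Then there is $\varepsilon>0$ with the following property. Consider a family of bounded sequences in $L$ such that the difference $(v_n)$ of any two of them satisfies*
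$$\|v_n^+\|\le\theta|v_{n+1}|+\varepsilon\sigma_n,\qquad\|v_{n+1}^-\|\le C|v_n|+\varepsilon\sigma_n \tag{4}$$
*for all $n\geq 0$, where $\sigma_n:=|v_n|+|v_{n+1}|$. Then the initial terms of these sequences form a null set.*

*Proof.* Put $\kappa:=(\theta+\varepsilon)/(1-\varepsilon)$, and choose $\varepsilon$ so small that $(C+\varepsilon)\kappa+\varepsilon<1$. In particular, $\kappa<1$.

Suppose that $|v_n|=\|v_n^+\|>0$. The first inequality in (4) gives $|v_n|\le\kappa|v_{n+1}|$. The second then gives $\|v_{n+1}^-\|<|v_{n+1}|$, so $|v_{n+1}|=\|v_{n+1}^+\|$. By induction $(v_n)$ is unbounded, which is impossible.

Thus $\|v_0^+\|\le\|v_0^-\|$ for every pair. The initial terms lie on the graph of a Lipschitz map from a subset of $L^-$ into $L^+$, and such a graph is null. ∎

## 3. Global Convergence for Polynomial Magnitude Problems

We begin by describing the class of problems and stating the convergence theorem.

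**Definition 3.1.** Let $X$ be a finite set of *nodes*, contained either in $\mathbb R$ or in the unit circle. Suppose we are given weights $w_x>0$, a partition of $X$ into *cells* $X_1,\dots,X_r$, and radii $b_j\ge0$. Assume that at least $2d+1$ nodes lie in cells of positive radius. The corresponding *polynomial magnitude problem* is (1) with
$$\mathcal H:=\mathbb C^X,\qquad\|y\|^2:=\sum_{x\in X}w_x|y(x)|^2,\qquad\mathcal H_j:=\mathbb C^{X_j},\qquad L:=\mathbb C[x]_d,$$
and with $K$ as in Section 2.1. Polynomials are identified with their restrictions to $X$.

**Theorem 3.2.** *In a polynomial magnitude problem, almost every $u_0\in L$ generates an orbit that converges to a global minimizer of $d_K$ on $L$. In particular, the limit belongs to $L\cap K$ whenever this set is nonempty.*

It suffices to treat real nodes. Indeed, if the nodes lie on the circle, choose $|\omega|=1$ with $-\omega\notin X$ and substitute $z=\omega(1+ix)/(1-ix)$. With the new weights $w_z(1+x^2)^{-d}$, the map $y\mapsto(1-ix)^dy(z)$ is a linear isometry. It preserves the cells and carries $\mathbb C[z]_d$ onto $\mathbb C[x]_d$.

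We therefore assume $X\subseteq\mathbb R$ throughout the proof. For a polynomial $h$, we let $\bar h$ be the polynomial with conjugated coefficients, and we write $|h|^2:=h\bar h$ and $\operatorname{Re}h:=(h+\bar h)/2$.

### 3.1. Second-Order Critical Points

The following lemma is essentially a dual form of [14, Theorem 1.1], and the use of null directions of the Hessian comes from that paper. Since our objective is different, we give a short direct proof.

**Lemma 3.3.** *Let $u\in\mathbb C[x]_d$ be nonzero. Let $\Lambda$ be a linear functional and $Q$ a quadratic form on $\mathbb R[x]_{2d}$. Suppose that, for all $h\in\mathbb C[x]_d$,*
$$\Lambda(\operatorname{Re}u\bar h)=0\quad\text{and}\quad\Lambda(|h|^2)+Q(\operatorname{Re}u\bar h)\ge0. \tag{5}$$
*Then $\Lambda(|h|^2)\ge0$ for all $h\in\mathbb C[x]_d$.*

*Proof.* Choose a real $x_0$ with $u(x_0)\neq0$. After the substitution $h(x)\mapsto x^dh(x_0+1/x)$, and its analogue in degree $2d$, we may assume that $\deg u=d$.

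Extend $\Lambda$ complex-linearly, and let $g:=\gcd(u,\bar u)$, which is a real polynomial. By (5), $\Lambda$ vanishes on
$$u\,\mathbb C[x]_d+\bar u\,\mathbb C[x]_d=g\,\mathbb C[x]_{2d-\deg g}.$$
The equality holds because the kernel of $(h,k)\mapsto uh+\bar uk$ has dimension $\deg g+1$. Thus $\Lambda$ extends to a functional on $\mathbb C[x]$ which is real on $\mathbb R[x]$ and vanishes on the ideal $(g)$. Let $\gamma$ be the monic generator of the largest ideal contained in $\ker\Lambda$. Then $\gamma$ is real and divides $u$. If $\gamma=1$, then $\Lambda=0$ and we are done.

We claim that, for $h\in\mathbb C[x]_d$,
$$\operatorname{Re}u\bar h=0\ \text{ and }\ \gamma\nmid h\quad\Longrightarrow\quad\Lambda(|h|^2)>0. \tag{6}$$
If this failed for some $h$, then the positive semidefinite form in (5) would vanish at $h$, so $h$ would lie in its kernel. This gives $\Lambda(hk)=0$ for all $k\in\mathbb C[x]_d$. As $\deg\gamma\le d$, the same holds for all $k\in\mathbb C[x]$. Hence $\gamma\mid h$, a contradiction.

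Suppose that $\gamma$ has a nonreal root $a$, of multiplicity $\mu$. Let $\beta\ge\mu$ be the smaller of the multiplicities of $a$ and $\bar a$ in $u$, and put $t:=\beta-\mu+1$. For $c\in\{1,i\}$, set
$$h_c:=u\left(\frac c{(x-a)^t}-\frac{\bar c}{(x-\bar a)^t}\right)\in\mathbb C[x]_d.$$
The bracket is purely imaginary on $\mathbb R$, so $\operatorname{Re}u\bar h_c=0$. At one of $a$ and $\bar a$, the polynomial $h_c$ vanishes to order exactly $\mu-1$. Hence $\Lambda(|h_c|^2)>0$ by (6). However,
$$|h_1|^2+|h_i|^2=4u\cdot\frac{\bar u}{(x-a)^t(x-\bar a)^t}$$
is a multiple of $u$, and so it is annihilated by $\Lambda$. This contradiction shows that all roots of $\gamma$ are real.

Now let $a$ be a root of $\gamma$, with multiplicity $\mu$ in $\gamma$ and $\beta$ in $u$. The polynomial $k_a:=iu/(x-a)^{\beta-\mu+1}$ satisfies the hypotheses of (6), so $\Lambda(|k_a|^2)>0$. If $\mu\ge2$, then $\gamma$ divides $|k_a|^2$, which is impossible. Thus $\gamma$ has simple real roots, and $\Lambda(F)=\sum_{\gamma(a)=0}c_aF(a)$ for some real $c_a$. Finally, $c_a|k_a(a)|^2=\Lambda(|k_a|^2)>0$, so every $c_a$ is positive. ∎

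**Proposition 3.4.** *If $u\in\Omega$ satisfies $\nabla f(u)=0$ and $\nabla^2f(u)\succeq0$, then $u$ minimizes $f$ on $L$.*

*Proof.* Put $\ell_j(F):=\sum_{x\in X_j}w_xF(x)$. Then $f(h)=\Psi(|h|^2)$, where
$$\Psi(F):=\tfrac12\sum_{j=1}^r\big(\ell_j(F)+b_j^2\big)-\sum_{j\in J}b_j\sqrt{\ell_j(F)}.$$
The function $\Psi$ is convex on its domain and smooth near $|u|^2$. Since $|u+h|^2=|u|^2+2\operatorname{Re}u\bar h+|h|^2$, the hypotheses give (5) with $\Lambda:=\Psi'(|u|^2)$ and $Q:=2\Psi''(|u|^2)$. In particular, $\Lambda(|u|^2)=0$. By convexity and Lemma 3.3,
$$f(h)\ge f(u)+\Lambda(|h|^2-|u|^2)\ge f(u)\quad\text{for all }h\in L.\qquad∎$$

### 3.2. Exceptional Starting Points

The operator $S$ is constant along rays, so its entire range is a null set. Preimages of null sets therefore need not be null. The remedy is to work with cones.

**Lemma 3.5.** *If $Z\subseteq L$ is a null cone, then so is $\{u\in\Omega:Su\in Z\}$.*

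*Proof.* For $u\in\Omega$, the derivative $S'(u)$ is self-adjoint, and
$$\langle S'(u)h,h\rangle=\sum_{j\in J}\frac{b_j}{\|E_ju\|}\,d_{\mathbb RE_ju}^2(E_jh)\ge0. \tag{7}$$
In particular, $S'(u)u=0$. If $S'(u)h=0$, then $h\bar u$ is real at $2d+1$ nodes, and so $h\bar u=\bar hu$ identically. For almost every $u$, we have $\deg u=d$ and $\gcd(u,\bar u)=1$. For such $u$, it follows that $\ker S'(u)=\mathbb Ru$.

Consider $\tilde S(u):=\|u\|Su$, for which
$$\tilde S'(u)h=\|u\|S'(u)h+\frac{\langle u,h\rangle}{\|u\|}Su.$$
Suppose that this vanishes. Taking the inner product with $u$, and using $\langle Su,u\rangle=\sum_jb_j\|E_ju\|>0$, we obtain $\langle u,h\rangle=0$. Then $S'(u)h=0$ too, and so $h=0$ whenever $\ker S'(u)=\mathbb Ru$.

Thus $\tilde S$ is a local diffeomorphism at almost every point, and $\tilde S^{-1}(Z)$ is null. As $Z$ is a cone, this set equals $S^{-1}(Z)$, which is clearly a cone. ∎

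We next examine limits of orbits, including those at which $P_K$ is multivalued. For $u^*\in L$, let
$$J_0:=\{j\in J:E_ju^*=0\},\qquad\mathcal H_0:=\bigoplus_{j\in J_0}\mathcal H_j,\qquad E_0:=P_{\mathcal H_0}.$$
On $\Omega$ we can write
$$Su=S_0(u)+P_LE_0P_K(u), \tag{8}$$
where $S_0$ is smooth on a neighbourhood of $u^*$.

**Lemma 3.6.** *If an orbit $(u_n)$ converges to $u^*$, then $P_L$ is injective on $\mathcal H_0$, and the sequence $y_n:=P_K(u_n)$ converges.*

*Proof.* All points of $K$ have the same norm, so $y_n$ maximizes $\langle\cdot,u_n\rangle$ over $K$. For $n\ge1$, this gives
$$\|u_{n+1}\|\|u_n\|\ge\langle y_n,u_n\rangle\ge\langle y_{n-1},u_n\rangle=\|u_n\|^2.$$
Hence $u^*\neq0$, and the cells indexed by $J_0$ contain at most $d$ nodes in total. Any $\eta\in\mathcal H_0$ can be interpolated at these nodes by some $h\in L$, and then $\langle P_L\eta,h\rangle=\|\eta\|^2$. This proves injectivity.

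By (8), $P_LE_0y_n=u_{n+1}-S_0(u_n)$ converges, so $E_0y_n$ converges. The other components of $y_n$ converge by continuity. ∎

Call $(u^*,y^*)$ a *bad pair* if it is the limit of $(u_n,P_K(u_n))$ along some orbit and $u^*$ does not minimize $f$ on $L$.

**Proposition 3.7.** *Let $(u^*,y^*)$ be a bad pair. For $\delta>0$, let $W$ be the set of initial points of orbits that satisfy*
$$\|u_n-u^*\|<\delta\quad\text{and}\quad\|P_K(u_n)-y^*\|<\delta\quad\text{for all }n\ge0.$$
*If $\delta$ is sufficiently small, then $W$ is null.*

*Proof.* Take two such orbits $(u_n)$ and $(u_n')$, with projections $y_n$ and $y_n'$ onto $K$. Put $v_n:=u_n-u_n'$. We verify (4).

*Case 1: $u^*\in\Omega$.* Here $u^*$ is a fixed point of $S$, and hence a critical point of $f$. By (7) and Proposition 3.4, the operator $A:=S'(u^*)=\operatorname{Id}-\nabla^2f(u^*)$ is positive semidefinite and has an eigenvalue greater than $1$. Let $L^+$ be the sum of the eigenspaces with eigenvalues greater than $1$, and let $1/\theta$ be the least of these eigenvalues. Given $\varepsilon>0$, we have $\|v_{n+1}-Av_n\|\le\varepsilon|v_n|$ once $\delta$ is small. This yields (4) with $C=1$.

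*Case 2: $u^*\notin\Omega$.* Now $J_0\ne\varnothing$. Define
$$\mathcal T:=\{\eta\in\mathcal H_0:\langle E_j\eta,y^*\rangle=0\text{ for all }j\in J_0\},\qquad L^+:=P_L(\mathcal T).$$
Each $\mathcal H_j$ has real dimension at least two, so $\mathcal T\ne\{0\}$. By Lemma 3.6, also $L^+\neq\{0\}$. All constants below are independent of $n$, of the two orbits, and of small $\delta$.

Put $\eta_n:=E_0(y_n-y_n')$. By (8), there is $C\ge1$ such that
$$\|v_{n+1}-P_L\eta_n\|\le C|v_n|. \tag{9}$$
Since $P_L$ is injective on $\mathcal H_0$, we obtain $\|\eta_n\|=O(\sigma_n)$. For $j\in J_0$, the vector $E_j\eta_n$ is orthogonal to $E_j(y_n+y_n')$, which is within $2\delta$ of $2E_jy^*$. Hence $\|\eta_n-P_{\mathcal T}\eta_n\|=O(\delta\sigma_n)$. Together with (9), this gives
$$\|v_{n+1}^-\|\le C|v_n|+O(\delta\sigma_n).$$

Next, fix $j\in J_0$ and put $\rho:=\|E_ju_n\|/b_j$ and $\rho':=\|E_ju_n'\|/b_j$. Then
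$$E_jv_n=\rho\,E_j\eta_n+(\rho-\rho')E_jy_n'.$$
Here $\rho=O(\delta)$, $|\rho-\rho'|=O(|v_n|)$ and $\|P_{\mathcal T}E_jy_n'\|=O(\delta)$. Therefore $\|P_{\mathcal T}v_n\|=O(\delta\sigma_n)$. Write $v_n^+=P_L\tau$ with $\tau\in\mathcal T$ and $\|\tau\|=O(\|v_n^+\|)$. From $\|v_n^+\|^2=\langle v_n,\tau\rangle=\langle P_{\mathcal T}v_n,\tau\rangle$, we conclude that
$$\|v_n^+\|=O(\delta\sigma_n).$$
Thus (4) holds with $\theta=0$ once $\delta$ is small.

In both cases, Lemma 2.3 shows that $W$ is null. ∎

*Proof of Theorem 3.2.* Proposition 3.7 assigns to each bad pair an open neighbourhood in $L\times\mathcal H$ and a null set $W$. Countably many of these neighbourhoods cover all bad pairs. Let $W_1,W_2,\dots$ be the corresponding null sets.

If $u\in W_i$, then $tu\in W_i$ for all $t$ near $1$, because $P_K(tu)=P_K(u)$. The cone generated by $W_i$ is therefore the union of the sets $tW_i$ over rational $t>0$, and so it is null. Also, $L\setminus\Omega$ is a finite union of proper subspaces. Let $Z$ be the union of $L\setminus\Omega$ and all these cones. Then $Z$ is a null cone.

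By Lemma 3.5 and induction, for almost every $u_0$ all iterates are defined and avoid $Z$. By Proposition 2.2(a) and Lemma 3.6, the sequence $(u_n,P_K(u_n))$ then converges. If its limit were a bad pair, then $u_n$ would lie in some $W_i$ for large $n$. Hence the limit of $(u_n)$ minimizes $f$. ∎

### 3.3. The Gerchberg–Saxton Algorithm

Let $\mathcal F$ be the unitary discrete Fourier transform on $\mathbb C^R$, and let $b\in[0,\infty)^R$. Consider signals supported in $\{0,\dots,N-1\}$. One step of error reduction replaces the moduli of $\mathcal Fu$ by $b$, transforms back, and sets the entries outside the support to zero.

**Theorem 3.8.** *Suppose that at least $2N-1$ entries of $b$ are nonzero. Then, from almost every starting point in $\mathbb C^N$, error reduction converges to a global minimizer of $\sum_j(|(\mathcal Fu)_j|-b_j)^2$ over $\mathbb C^N$. If some signal in $\mathbb C^N$ has Fourier magnitudes $b$, then so does the limit.*

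*Proof.* Apply Theorem 3.2 with $d=N-1$, equal weights, and the $R$-th roots of unity as singleton cells. ∎

Solutions in one dimension are generally not unique [11], so the limit need not be the signal that produced the data.

## 4. Application: Wavelet Construction

In this section, we reduce the wavelet feasibility problem to the setting of Section 2.1. We then prove global convergence for complex and symmetric filters, and disprove it for real-valued filters.

### 4.1. The Reduced Wavelet Feasibility Problem

Fix an even length $M=2N\ge4$ and a regularity parameter $0\le D\le N-1$. We regard a filter as a polynomial $m\in\mathbb C[z]_{M-1}$ on the unit circle, and we put
$$G_m(z):=|m(z)|^2+|m(-z)|^2.$$
The orthogonality condition on the filter is $G_m\equiv1$. The wavelet has $D+1$ vanishing moments when $(1+z)^{D+1}$ divides $m$. Let $\mathcal Z$ be the set of $2M$-th roots of unity, let $\mathcal H:=\mathbb C^{\mathcal Z}$ with unit weights, and define
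$$\begin{aligned}
K&:=\{y\in\mathcal H:|y(z)|^2+|y(-z)|^2=1\text{ for all }z\in\mathcal Z\},\\
L^{(C)}&:=\{m\in\mathbb C[z]_{M-1}:(1+z)^{D+1}\text{ divides }m\},\\
L^{(S)}&:=\{m\in L^{(C)}:m(z)=z^{M-1}m(1/z)\},\\
L^{(R)}&:=\{m\in L^{(C)}:m\text{ has real coefficients}\}.
\end{aligned}$$
Since $G_m$ is a trigonometric polynomial of degree at most $N-1$ in $z^2$, a filter belongs to $K$ exactly when $G_m\equiv1$.

**Problem 1** (Complex, symmetric and real-valued wavelets). *For $L\in\{L^{(C)},L^{(S)},L^{(R)}\}$, find $m\in L\cap K$.*

For this problem, MAP takes the form
$$m_{n+1}=P_L\big(m_n/\sqrt{G_{m_n}}\big). \tag{10}$$

Problem 1 arises from the formulation in [5, Section 4] by further constraint reduction. The unknown there is the matrix
$$U(z)=\begin{bmatrix}m(z)&\tilde m(z)\\m(-z)&\tilde m(-z)\end{bmatrix},$$
which must be unitary on $\mathcal Z$. We make three changes.

1. We impose the classical choice $\tilde m(z)=z^{M-1}\overline{m(-z)}$. Then $U^*U=G_mI$, so the nearest unitary matrix is $U/\sqrt{G_m}$ wherever $G_m\neq 0$. This matrix has the same form as $U$, which is the kind of invariance exploited in [5].
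2. We collect all linear constraints in the subspace $L$, which replaces the diagonal of the product space; compare [4].
3. We replace the normalization $m(1)=1$ by $m(-1)=0$.

Every $m\in L\cap K$ has $|m(1)|=1$. For $L^{(S)}$ and $L^{(R)}$, the filters $m/m(1)$ are exactly the scaling filters sought in [5, Problems 1 and 2], respectively.

We recall some facts about the Daubechies polynomials $B_p(s):=\sum_{k<p}\binom{p-1+k}ks^k$.

**Proposition 4.1.** *The following statements hold.*

(a) *We have $(1-s)^pB_p(s)+s^pB_p(1-s)=1$. The derivative of $(1-s)^pB_p(s)$ is a negative multiple of $(s(1-s))^{p-1}$. If $p$ is odd, then $B_p>0$ on $\mathbb R$.*

(b) *If $G_m\equiv1$ and $(1+z)^p$ divides $m$, then $\deg m\ge2p-1$.*

(c) *Problem 1 is solvable for $L^{(C)}$ and $L^{(R)}$. It is solvable for $L^{(S)}$ except when $N$ is even and $D=N-1$.*

*Proof.* For the identity in (a), for (b), and for the first part of (c), see [6, Section 6.1]. The derivative in (a) has degree $2p-2$, is divisible by $(1-s)^{p-1}$, and is invariant under $s\mapsto1-s$. This determines it up to a constant, whose sign follows from the values at $0$ and $1$. For odd $p$, the function $(1-s)^pB_p(s)$ is then strictly decreasing and $B_p(1)>0$, so $B_p>0$.

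The symmetric filters in (c) are those of [16]. Take an odd $p$ with $D+1\le p\le N$ and write $B_p=u\bar u$. Then $2^{-p}(1+z)^pz^{N-(p+1)/2}u(s)$, where $s=(2-z-z^{-1})/4$, is a solution. No such $p$ exists only when $N$ is even and $D=N-1$. A nonzero element of $L^{(S)}$ vanishes to odd order at $-1$, so in that case (b) excludes a solution. ∎

### 4.2. Complex and Symmetric Wavelets

We first establish the regularity needed for a linear rate. The proof bounds multiple zeros by differentiation, as in the Mason–Stothers theorem.

**Proposition 4.2.** *Let $m$ solve Problem 1, and suppose that its coefficients of $z^0$ and $z^{M-1}$ are not both zero. Then $\|\nabla f\|^2\ge cf$ near $m$ for some $c>0$.*

*Proof.* Let $\mathcal G$ be the space of real trigonometric polynomials of degree at most $N-1$ in $z^2$. For $L^{(S)}$ and $L^{(R)}$, we also require invariance under $z\mapsto\bar z$. Then $f$ is the composition of $G\colon L\to\mathcal G$ with a function having a nondegenerate minimum, of value zero, at the constant $1$. It therefore suffices to show that the derivative $G'(m)$ is surjective.

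Consider first $L=L^{(C)}$. Put $\nu:=M-1$, $p:=D+1$ and $d:=\nu-p$, and note that $\dim\mathcal G=\nu$. Write $m=(1+z)^pq$, and set $k^\#(z):=z^d\overline{k(1/\bar z)}$ for $k\in\mathbb C[z]_d$. For $h=(1+z)^pk$, the function $z^\nu G'(m)h$ is twice the odd part of
$$(1+z)^{2p}(qk^\#+q^\#k). \tag{11}$$
Let $g:=\gcd(q,q^\#)$, let $\Gamma:=(1+z)^{2p}g$, and put $e:=\deg\Gamma$. By hypothesis, $g(0)\ne0$ and one of $q$ and $q^\#$ has degree $d$. The dimension count in the proof of Lemma 3.3 shows that the complex span of the polynomials (11) is $\Gamma\,\mathbb C[z]_{2\nu-e}$.

The Laurent polynomial $H:=z^{-\nu}(1+z)^{2p}qq^\#$ equals $|m|^2$ on the circle, so $H(z)+H(-z)=1$. It follows that $\Gamma(z)$ and $\Gamma(-z)$ are coprime. It also follows that $z^{\nu+1}H'(z)$ is a nonzero even polynomial of degree at most $2\nu$. Since $g^2$ divides $qq^\#$, this polynomial is divisible by $\Gamma(z)/(1+z)$, and hence also by $\Gamma(-z)/(1-z)$. Therefore $e\le\nu+1$.

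Consider the map sending $A\in\mathbb C[z]_{2\nu-e}$ to the odd part of $\Gamma A$. Its kernel consists of the products of $\Gamma(-z)$ with even polynomials of degree at most $2(\nu-e)$. As $e\le\nu+1$, the kernel has dimension $\nu+1-e$. The rank is thus $(2\nu-e+1)-(\nu+1-e)=\nu$, and $G'(m)$ is surjective.

Finally, $L^{(S)}$ and $L^{(R)}$ are the fixed spaces in $L^{(C)}$ of the involutions $h\mapsto z^\nu h(1/z)$ and $h\mapsto\overline{h(\bar z)}$. Both send $G_h(z)$ to $G_h(\bar z)$. Averaging a preimage over the relevant involution gives surjectivity in these cases. ∎

**Theorem 4.3.** *Let $L=L^{(C)}$ or $L=L^{(S)}$, and suppose that $L\cap K\ne\varnothing$. Then the following statements hold.*

(a) *For almost every $m_0\in L$, the iteration (10) is well defined and converges to a filter $m^*\in L\cap K$.*

(b) *The convergence in (a) is $R$-linear unless both end coefficients of $m^*$ vanish. It is always $R$-linear if $D=N-1$, and also if $L=L^{(S)}$, $N$ is odd and $D=N-2$.*

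(c) *Every neighbourhood of every solution contains the limit $m^*$ for a set of starting points of positive measure.*

*Proof.* (a): Let $L=L^{(C)}$ and $p:=D+1$. Every $m\in\Omega$ vanishes at $-1$, and so does $P_K(m)$. We may therefore delete this node. Division by $(1+z)^p$ then gives an isometric copy of a polynomial magnitude problem, with $d=M-1-p$, weights $|1+z|^{2p}$ and $2M-1\ge2d+1$ nodes. Theorem 3.2 applies.

Now let $L=L^{(S)}$. Let $p$ be the least odd integer with $p\ge D+1$, and put $d:=(M-1-p)/2$. The elements of $L$ are the filters
$$m(z)=(1+z)^pz^du\big(\tfrac{z+z^{-1}}2\big),\qquad u\in\mathbb C[x]_d.$$
Take the $M\ge2d+1$ nodes $X:=\{\cos(\pi j/M):0\le j<M\}$, with weights
$$w_x:=\sum_{z\in\mathcal Z,\ \operatorname{Re}z=x}|1+z|^{2p}.$$
The formula for $m$, with the value $0$ at $z=-1$, defines an isometric embedding of $\mathbb C^X$ into $\mathcal H$.

Take the sets $\{x,-x\}\cap X$ as cells. Give the cells $\{1\}$ and $\{0\}$ radius $1$, and all other cells radius $\sqrt2$. Over the $j$-th cell lie $b_j^2$ pairs $\{z,-z\}$, and $G_m$ takes the same value on each of them. Hence $\|E_ju\|^2=b_j^2G_m(z)$, so the embedding intertwines the two projectors onto the spheres. Thus (10) is MAP for a polynomial magnitude problem, and Theorem 3.2 applies again.

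(b): The first assertion follows from Propositions 2.2(c) and 4.2. In the listed cases, $(1+z)^N$ divides $m^*$. If both end coefficients vanished, then $m^*/z$ would have degree at most $2N-3$, contrary to Proposition 4.1(b).

(c): Combine (a) with Proposition 2.2(b). ∎

**Remark 4.4.** Theorem 4.3 gives linear convergence from almost every starting point for both symmetric parameter choices in [5], namely $(M,D)=(6,1)$ and $(6,2)$. In the infeasible case of Proposition 4.1(c), the proof of (a) shows that (10) converges to a symmetric filter nearest to $K$, again from almost every starting point.

### 4.3. Real-valued Wavelets

Throughout this subsection, $N\ge3$ is odd, $D=N-1$ and $L=L^{(R)}$. Put $s:=(2-z-z^{-1})/4$ and $t:=4s(1-s)$. Every $m\in L$ has the form
$$m=\Big(\frac{1+z}2\Big)^Nq,\qquad q\in\mathbb R[z]_{N-1},$$
and $q(z)q(1/z)=F(s)$ for some $F\in\mathbb R[s]_{N-1}$ that is nonnegative on $[0,1]$.

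For arbitrary $F\in\mathbb R[s]_{N-1}$, define $\hat F\in\mathbb R[t]_{N-1}$ by
$$\hat F(t):=(1-s)^NF(s)+s^NF(1-s). \tag{12}$$
The map $F\mapsto\hat F$ is a linear bijection, since $\hat F=0$ forces $s^N\mid F$. It sends $B_N$ to $1$. With $t_j:=\sin^2(\pi j/M)$, we have $2f(m)=\Phi(F)$, where
$$\Phi(F):=\sum_{j=0}^{M-1}\Big(\sqrt{\hat F(t_j)}-1\Big)^2.$$
The function $\Phi$ is convex, continuous and coercive on the set where all $\hat F(t_j)\ge0$. It vanishes only at $B_N$. We write $F(\infty)$ for the coefficient of $s^{N-1}$, so that zeros of $F$ are counted on the real projective line.

The obstruction comes from the following observation. The polynomial $B_N$ has no real zero, whereas a simple real zero of $q$ survives every small real perturbation. We will therefore minimize $\Phi$ over polynomials with a real zero outside $(0,1)$. Two lemmas are needed to keep that zero away from the endpoints.

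**Lemma 4.5.** *For each $\sigma\in(\frac12,\infty]$, there is a probability distribution on $(1,\infty)$ whose expectation $\mathbb E_\sigma$ satisfies*
$$F(\sigma)/B_N(\sigma)=\mathbb E_\sigma\hat F\quad\text{for all }F\in\mathbb R[s]_{N-1}.$$
*If $\hat F$ is strictly decreasing on $[1,\infty)$, then $\mathbb E_\sigma\hat F$ is strictly decreasing in $\sigma$.*

*Proof.* The function $F(s)/s^N$ is holomorphic for $\operatorname{Re}s\ge\frac12$ and vanishes at infinity. On the line $s=\frac12+i\tau$, we have $t=1+4\tau^2$, and (12) gives
$$2\operatorname{Re}\big(F(s)/s^N\big)=4^N\hat F(t)t^{-N}.$$
Apply Poisson's formula for the half-plane to $F$ and to $B_N$, and divide. This yields the identity, with $\tau$ having a density $\rho_\sigma$ proportional to
$$\frac{t^{-N}}{(\sigma-\frac12)^2+\tau^2}.$$
Letting $\sigma\to\infty$ gives the identity at infinity, with $\rho_\infty$ proportional to $t^{-N}$.

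For $\sigma<\sigma'$, the ratio $\rho_{\sigma'}/\rho_\sigma$ is strictly increasing in $t$. Hence $\rho_{\sigma'}-\rho_\sigma$ has integral zero and changes sign once, from negative to positive, as $t$ increases. The second assertion follows. ∎

**Lemma 4.6.** *For $\sigma\in\{1,\infty\}$, let $F_\sigma$ minimize $\Phi$ subject to $F(\sigma)=0$. Then the following statements hold.*

(a) *On $[1,\infty)$, the polynomial $\hat F_\sigma$ is less than $1$ and strictly decreasing.*

(b) *$\Phi(F_\infty)<\min\{\Phi(F_1),\frac1{25}\}$.*

(c) *$F_\infty\ge0$ on $[0,1]$.*

*Proof.* (a): The constraint reads $\mathbb E_\sigma\hat F=0$. It is satisfied by $\hat F=1-t/\mathbb E_\sigma t$, which is positive on $[0,1]$. As the square root has infinite slope at zero, the minimizer has $\hat F_\sigma(t_j)>0$ for all $j$. There is therefore a multiplier $c$ such that
$$\sum_{j=0}^{M-1}\big(1-\hat F_\sigma(t_j)^{-1/2}\big)g(t_j)=-c\,\mathbb E_\sigma g\quad\text{for all }g\in\mathbb R[t]_{N-1}. \tag{13}$$
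Taking $g=\hat F_\sigma-1$ shows that $c>0$.

Suppose that $\hat F_\sigma-1$ changes sign at most $N-2$ times in $(0,1)$. Choose a nonzero $g_0$ of degree at most $N-2$, with all its zeros in $(0,1)$, such that $g_0\cdot(\hat F_\sigma-1)\ge0$ on $[0,1]$. One of $g_0$ and $(1-t)g_0$ is positive on $(1,\infty)$. For that choice of $g$, the left side of (13) is nonnegative and the right side is negative, a contradiction.

Hence $\hat F_\sigma-1$ has degree $N-1$ and all its zeros lie in $(0,1)$. On $[1,\infty)$, it therefore has constant sign and strictly increasing modulus. The sign is negative because $\mathbb E_\sigma(\hat F_\sigma-1)=-1$.

(b): By (a) and Lemma 4.5, $\mathbb E_\infty\hat F_1<\mathbb E_1\hat F_1=0$. Thus $\lambda F_1+(1-\lambda)B_N$ vanishes at $\infty$ for some $\lambda\in(0,1)$. Convexity gives $\Phi(F_\infty)\le\lambda\Phi(F_1)<\Phi(F_1)$.

For the numerical bound, put $k:=N-1$ and let $T_k$ be the Chebyshev polynomial. Under the substitution $\tau=\frac12\cot\vartheta$, we have $t=\sin^{-2}\vartheta$, and $\mathbb E_\infty$ has density proportional to $\sin^{2k}\vartheta$ on $(0,\pi)$. Moreover,
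$$\sin^{2k}\vartheta\;T_k(2t-1)=\tfrac12\big[(1+\cos\vartheta)^{2k}+(1-\cos\vartheta)^{2k}\big].$$
Wallis' integrals now give $\mathbb E_\infty T_k(2t-1)=1/\epsilon$, where $\epsilon:=\binom{2k}k\big/\binom{4k}{2k}$. So $\hat F=1-\epsilon T_k(2t-1)$ satisfies the constraint at infinity. Using $|\sqrt x-1|\le|x-1|$, we obtain
$$\Phi(F_\infty)\le\epsilon^2\sum_{j=0}^{2N-1}\cos^2(\pi kj/N)=N\epsilon^2.$$
For $N=3$, this equals $27/1225<1/25$. For $N\ge5$, Vandermonde's identity gives $1/\epsilon\ge\binom{2k}k\ge2^k$, and so $N\epsilon^2\le5/256<1/25$.

(c): By (b), $\sqrt{\hat F_\infty(t_j)}+1\le11/5$ for all $j$. Hence $\sum_j(\hat F_\infty(t_j)-1)^2\le(11/25)^2$. The numbers $\hat F_\infty(t_j)-1$ are $2N$ equispaced samples of $\hat F_\infty(\sin^2(\varphi/2))-1$, which is a trigonometric polynomial of degree less than $N$ in $\varphi$. By Parseval's identity and the Cauchy–Schwarz inequality, its maximum modulus is at most the Euclidean norm of these samples. Thus $\hat F_\infty>\frac12$ on $[0,1]$.

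For $s\in(\frac12,1]$, part (a) and Lemma 4.5 give $0<F_\infty(s)<B_N(s)$. For $s\in[0,\frac12)$, Proposition 4.1(a) gives $s^NB_N(1-s)\le\frac12$, and so
$$(1-s)^NF_\infty(s)=\hat F_\infty(t)-s^NF_\infty(1-s)>\tfrac12-s^NB_N(1-s)\ge0.$$
The case $s=\frac12$ follows by continuity. ∎

**Theorem 4.7.** *Let $M\ge6$ satisfy $M\equiv2\pmod4$, and let $D=(M-2)/2$ and $L=L^{(R)}$. Then $L\cap K\ne\varnothing$, but there is a nonempty open set of starting points in $L$ from which (10) converges to a point outside $K$.*

*Proof.* Solvability is Proposition 4.1(c). Let $\mathcal I$ be the closed arc $[1,\infty)\cup\{\infty\}\cup(-\infty,0]$ of the projective line. Let $\mathcal A$ consist of those $F\in\mathbb R[s]_{N-1}$ which are nonnegative on $[0,1]$ and vanish somewhere on $\mathcal I$. This set is closed, and it contains $F_\infty$ by Lemma 4.6(c). Let $F^*$ minimize $\Phi$ on $\mathcal A$. Since $N$ is odd, $B_N\notin\mathcal A$. With Lemma 4.6(b), this gives
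$$0<\Phi(F^*)<\min\{\Phi(F_1),\tfrac1{25}\}.$$
It follows that $F^*(1)\ne0$ and that $\hat F^*(t_j)>0$ for all $j$. In particular, $F^*(0)=\hat F^*(0)\ne0$. Hence $F^*$ has a zero $\sigma$ in the interior of $\mathcal I$, of some multiplicity $\mu\ge1$.

For $a\in(-1,1)$, put
$$\ell_a(s):=(z-a)(z^{-1}-a)=(1-a)^2+4as.$$
As $a$ varies, the zero of $\ell_a$ runs through the interior of $\mathcal I$, with $a=0$ corresponding to $\infty$. Choose $a$ so that this zero is $\sigma$, and write $F^*=\ell_a^\mu F_0$ with $\deg F_0\le N-1-\mu$. The polynomial $F_0$ is nonnegative on $[0,1]$. By the Fejér–Riesz lemma [6, Lemma 6.1.3], $F_0(s)=q_0(z)q_0(1/z)$ for a real polynomial $q_0$ with $\deg q_0=\deg F_0$ and $q_0(0)\ne0$. If $a\neq0$, then $F_0(\sigma)\ne0$. Thus $q_0(a)\ne0$ in every case. Set
$$q^*(z):=(z-a)(1-az)^{\mu-1}q_0(z),\qquad m^*:=\Big(\frac{1+z}2\Big)^Nq^*.$$
Then $q^*(z)q^*(1/z)=F^*(s)$, the filter $m^*$ lies in $\Omega$, and $a$ is a simple zero of $q^*$.

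Every real $q$ near $q^*$ has a zero in $(-1,1)$, so its polynomial $F$ belongs to $\mathcal A$. Consequently $f\ge f(m^*)>0$ on a closed ball about $m^*$ in $L$. By Proposition 2.2(a) and (b), every starting point close enough to $m^*$ generates an orbit that converges within this ball. Its limit lies outside $K$. ∎

**Remark 4.8.** The multiplicity $\mu$ is even. Otherwise, the zero would survive a small move of $F^*$ towards $B_N$, and such a move lowers $\Phi$. For $M=6$, this gives $m^*=c(1+z)^3(z-a)(1-az)$, so the trap is a real symmetric filter. By Theorem 4.3, almost every complex perturbation of it leads to a solution when (10) is run on $L^{(C)}$.

## 5. Conclusions

We have shown that MAP converges to a global optimum from almost every starting point for polynomial magnitude problems. These include oversampled one-dimensional Fourier phase retrieval of complex signals, and the complex and symmetric wavelet problems once their constraints are fully reduced. For real-valued wavelets, the same iteration has open regions of failure at infinitely many lengths. The contrast observed numerically in [5] is thus a theorem for the reduced formulation.

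Our results concern the iteration (10), which differs from the product space iterations timed in [5], and they give no bound on the number of steps. We have not established a corresponding global result for the Douglas–Rachford algorithm or for nonseparable wavelets in several variables.
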